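# Winner Relaxing Neural Gas at Finite Neighborhood Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Claussen and Villmann added a winner relaxing term to the neural gas to steer its magnification exponent to the information optimal value one. Their exponent comes from a continuum theory, and they proposed to account for a finite neighborhood range $\lambda$ by rescaling the control parameter. We ask what the algorithm does when $\lambda$ stays fixed and the number $N$ of neurons grows.

For positive $C^2$ densities on the circle we obtain an exponent in closed form. It differs from the rescaled law and depends on the diagonal term. Under an explicit inequality on the parameters, online learning with decreasing step size reaches this law from random initialization, with probability tending to one. For $\lambda\le1/4$ this includes the exponent one, with an entropy within $O(N^{-2})$ of the maximum. For every $\lambda$, a large diagonal term makes the exponent one locally attainable.

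In the limit of a narrow neighborhood, the relaxing force in any dimension is exactly a smoothed gradient of the data density, up to a rescaling of the ordinary force. In this limit the continuum law is the force balance of a Poisson codebook. A hexagonal codebook, under the averaged dynamics and a weakly nonuniform density, follows a different law.

## 1 Introduction

A neural vector quantizer represents a data density $P$ by weight vectors of density $\rho$. If $\rho\propto P^\alpha$, the exponent $\alpha$ is called the magnification. Minimizing the squared error in dimension $d$ gives $\alpha=d/(d+2)$ [3], and the same value was derived for the neural gas [2]. Equal use of all neurons, and hence maximal output entropy, requires $\alpha=1$. The winner relaxing neural gas (WRNG) [1] was designed to reach this value without estimating $P$.

The theory in [1] replaces the sum over ranks by an integral. In practice only a few ranks carry weight, however large the network is. The authors therefore suggest rescaling the control parameter by the weight of the runner-up. In the present paper we ask which magnification results when the ranks are kept discrete.

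Our main result, Theorem 3, answers this for the stochastic algorithm with a positive $C^2$ density on the circle, within explicit parameter regions. To our knowledge it is the first proof that winner relaxing learning drives a neural gas to asymptotically maximal entropy. Three complementary results concern higher dimensions and show how the answer depends on the local arrangement of the codebook.

## 2 The winner relaxing neural gas

The stimuli $v$ are drawn independently from a density $P$ on a flat $d$-dimensional torus, and $v-w$ denotes the shortest difference vector. The weights $w_1,\dots,w_N$ receive ranks $k_i\in\{0,\dots,N-1\}$ according to their distance from $v$. The winner $s$ has rank $0$ and the runner-up $s'$ has rank $1$. The receptive field $\Omega_i$ is the set where neuron $i$ wins. The entropy of the map is

$$H=-\sum_i p_i\ln p_i\le\ln N,\qquad p_i=\int_{\Omega_i}P .$$

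The neighborhood function is $q^{k_i}$ with $q=e^{-1/\lambda}$. The WRNG has a relaxing parameter $\kappa$ and a diagonal parameter $\xi$. In terms of

$$\beta=\kappa q$$

its learning step is $\triangle w_i=\epsilon\,U_i(v)$, where

$$U_i(v)=q^{k_i}(v-w_i)+\delta_{is}\Big[\xi(v-w_i)-\beta\sum_{j\ne s}q^{k_j-1}(v-w_j)\Big].\tag{1}$$

As in the averaged equation of [1], the learning rate multiplies the whole update. We call $F_i=\int PU_i\,dv$ the force on neuron $i$. The rule remains meaningful for $q=0$ at fixed $\beta$, with $0^0=1$. We call this case the *narrow limit*.

The rescaling proposed in [1] amounts to replacing $\kappa$ by $\beta$ in the continuum law. The prediction is then

$$\alpha_{\rm cont}=\frac1{1-\beta}\,\frac d{d+2},\tag{2}$$

independently of $\xi$, with the optimum at $\beta=2/(d+2)$.

## 3 Controlling the magnification at finite range

Winner relaxing goes back to Kohonen [4] and was turned into a control scheme for the self-organizing map by Claussen [5]. For the ordinary one-dimensional self-organizing map, corrections due to a finite neighborhood were calculated by Ritter [7] and by Dersch and Tavan [8]. For the WRNG, the later review [6] retains (2).

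Rigorous dynamical results are available for plain vector quantization, $q=\beta=\xi=0$. Caglioti, Golse and Iacobelli treated its gradient flow in one dimension for nearly uniform densities and smooth initial data [9]. They also treated its continuum limit near the hexagonal lattice for the uniform density [10]. The rule (1) comes with no potential, so a Lyapunov function has to be found separately.

### 3.1 The relaxing force

The mechanism is easiest to see in the narrow limit. Define the margin

$$\theta_i(v)=\tfrac12\Big(\min_{j\ne i}|v-w_j|^2-|v-w_i|^2\Big)_+ ,$$

a tent-shaped function supported on $\Omega_i$.

**Proposition 1.** *Let $q=\xi=0$, let $P$ be Lipschitz, and let the $N\ge2$ weights be distinct. In every dimension,*

$$F_i=(1-\beta)\int_{\Omega_i}P\,(v-w_i)\,dv+\beta\int\theta_i\,\nabla P\,dv .\tag{3}$$

*Proof.* The function $\theta_i$ is Lipschitz on the torus. Almost everywhere on $\Omega_i$ we have $\nabla\theta_i=(v-w_{s'})-(v-w_i)$, and hence $U_i=(1-\beta)(v-w_i)-\beta\nabla\theta_i$. Integrate by parts. ∎

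For constant $P$, the vanishing of the last term is Sibson's vector identity for the Dirichlet tessellation [11], and the argument above is its familiar divergence proof. For general $P$, the relaxing term slows ordinary quantization by the factor $1-\beta$ and adds an ascent along the smoothed density gradient.

### 3.2 Derivation of the magnification on the circle

Now let $0\le q<1$, and let $P>0$ be of class $C^2$ on $\mathbb R/\mathbb Z$. Constants $c,C>0$ may depend on $P$ and on the parameters, but not on $N$.

We sort the weights and extend them to the line by $w_{i+N}=w_i+1$. The order of ranks among coinciding weights does not affect the set of updated weights, so we take the order obtained as a limit of distinct weights. Put $g_i=w_{i+1}-w_i$ and $m_i=(w_i+w_{i+1})/2$. Let $w_{(k)}(v)$ be the point of rank $k$ in the extended sequence, and put $r_k(v)=|v-w_{(k)}(v)|$.

Neuron $i$ has rank below $k$ between $(w_{i-k}+w_i)/2$ and $(w_i+w_{i+k})/2$. The force therefore splits into the integrals

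$$A_{k,i}=\int_{(w_{i-k}+w_i)/2}^{(w_i+w_{i+k})/2}P\,(v-w_i)\,dv,\qquad B_{k,i}=\int_{m_{i-1}}^{m_i}P\,(v-w_{(k)})\,dv,$$

namely

$$F_i=\xi A_{1,i}+\sum_{k\ge1}q^{k-1}\big[(1-q)A_{k,i}-\beta B_{k,i}\big]+O(N^{-4}).\tag{4}$$

The error comes from the ranks $k\ge N$, which do not exist on the circle, and is in fact exponentially small.

We measure the gaps by a trial density $\rho=P^\alpha/\int P^\alpha$, with $\alpha$ still to be chosen:

$$\gamma_i=\int_{w_i}^{w_{i+1}}\rho,\qquad D_i=\gamma_i^2-\gamma_{i-1}^2 .$$

On the window of indices $i-k,\dots,i+k-1$, let $\Gamma_{k,i}$ be the maximum of $\gamma$, and let $\omega_{k,i}$ be the maximum minus the minimum of $\gamma^2$. Thus

$$\omega_{k,i}\le\sum_{|l|<k}|D_{i+l}|.\tag{5}$$

Put $n_k=2\lfloor k/2\rfloor+1$ and $b_k=1+3(-1)^k\lceil k/2\rceil$. Let $D^\pm_{k,i}$ be the mean of $|D_i|,|D_{i\pm1}|,\dots,|D_{i\pm\lfloor k/2\rfloor}|$ with weights $(1,2,\dots,2)/n_k$. The symbol $O_k$ allows constants that grow polynomially in $k$.

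**Lemma 2.** *Write $\Gamma=\Gamma_{k,i}$ and $\omega=\omega_{k,i}$, and evaluate $P,P',\rho$ at $w_i$. For every codebook,*

$$\begin{aligned}A_{k,i}&=\frac{P}{8\rho^2}\,k^2A^0_{k,i}+\frac{P'\gamma_i^3}{12\rho^3}\,(k^3-3\alpha k^3)+O_k(\Gamma\omega+\Gamma^4),\\ B_{k,i}&=\frac{P}{8\rho^2}\,n_k^2B^0_{k,i}+\frac{P'\gamma_i^3}{12\rho^3}\,(b_k-3\alpha n_k^2)+O_k(\Gamma\omega+\Gamma^4),\end{aligned}$$

*where $|A^0_{k,i}|,|B^0_{k,i}|\le\omega$ and $A^0_{1,i}=B^0_{1,i}=D_i$. For fixed $k\ge2$, as $\Gamma\to0$ and $\omega/\Gamma^2\to0$,*

$$|B^0_{k,i}|\le(1+o(1))\max(D^+_{k,i},D^-_{k,i}).\tag{6}$$

*Proof.* The case $\Gamma=0$ is trivial. If $k\Gamma$ exceeds a small fixed constant, all terms are $O_k(\Gamma^4)$. So let $k\Gamma>0$ be small, and let $Z$ be either integral. Expanding $P$ gives

$$Z=PZ_2+P'Z_3+O_k(\Gamma^4),$$

where $Z_2$ and $Z_3$ are obtained by replacing $P(v)$ by $1$ and by $v-w_i$.

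*The term $Z_3$.* It is homogeneous of degree three in the gaps of the window, with Lipschitz constant $O_k(\Gamma^2)$. For $A$ this holds because it is a polynomial. For $B$ we use $v-w_{(k)}=\frac12(r_k^2)'$ and integrate by parts, noting that $r_k$ is Lipschitz in $v$ and in the weights.

For unit gaps, $Z_3=k^3/12$ in the case of $A$. In the case of $B$, take $w_i=0$ and $0<v<1/2$. Then $w_{(k)}=-(-1)^k\lceil k/2\rceil$, and symmetry gives $Z_3=b_k/12$. Every gap of the window equals $\gamma_i/\rho+O(\omega/\Gamma+k\Gamma^2)$. This yields the terms $k^3$ and $b_k$.

*The term $Z_2$.* We have

$$Z_2=S(g_{i+\cdot})-S(g_{i-\nu+\cdot}).$$

For $A$, the shift is $\nu=k$ and $S(x)=(x_0+\dots+x_{k-1})^2/8$. For $B$, the shift is $\nu=1$ and $S(g_{i+\cdot})=r_k(m_i)^2/2$, which depends only on the $g_{i+l}$ with $|l|<k$. In both cases $S$ is nondecreasing in each gap and homogeneous of degree two. Its value $S(\mathbf 1)$ at unit gaps is $k^2/8$ or $n_k^2/8$.

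Because ranks tie at the midpoints, $S$ need not be differentiable at equal gaps. We therefore use monotonicity in place of a Taylor expansion. Put $\sigma=-\Gamma\rho'/\rho^2$ and define $\hat\gamma$ on the window by

$$g_{i+l}=\rho^{-1}e^{\sigma(l+1/2)}\hat\gamma_{i+l}.$$

In the coordinate $y=\int^w\rho$, the gap $g_{i+l}$ is the integral of $1/\rho$ over an interval of length $\gamma_{i+l}$. The center of this interval is $y_i+(l+\frac12)\Gamma+O(k\omega/\Gamma)$. Expanding $1/\rho$ in $y$ gives

$$\hat\gamma_{i+l}=\gamma_{i+l}\big(1+O(k\omega/\Gamma+k^2\Gamma^2)\big).$$

The function $S_\sigma(x)=S\big((e^{\sigma(l+1/2)}x_l)_l\big)$ is again monotone and homogeneous, so

$$\rho^2Z_2=S_\sigma(\gamma_{i+\cdot})-e^{-2\nu\sigma}S_\sigma(\gamma_{i-\nu+\cdot})+O_k(\Gamma\omega+\Gamma^4).$$

Both values of $S_\sigma$ lie in $S_\sigma(\mathbf 1)\,[\Gamma^2-\omega,\Gamma^2]$, and $S_\sigma(\mathbf 1)=S(\mathbf 1)(1+O(k\Gamma))$. Define

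$$Z^0=\frac{S_\sigma(\gamma_{i+\cdot})-S_\sigma(\gamma_{i-\nu+\cdot})}{S_\sigma(\mathbf 1)} .$$

Then $|Z^0|\le\omega$, with $Z^0=D_i$ for $k=1$, and

$$\rho^2Z_2=S(\mathbf 1)\,(Z^0+2\nu\sigma\Gamma^2)+O_k(\Gamma\omega+\Gamma^4).$$

Inserting $\rho'/\rho=\alpha P'/P$ and $\Gamma^3=\gamma_i^3+O(\Gamma\omega)$ proves both expansions.

*The bound (6).* Let $j=\lfloor k/2\rfloor$. For nearly equal gaps $x$, the rank $k$ distance at the midpoint is the minimum ($k$ even) or the maximum ($k$ odd) of the two sums $x_0/2+x_{\pm1}+\dots+x_{\pm j}$. A minimum or maximum changes by at most the larger change of its arguments.

In $S_\sigma$, each sum is $(1+o(1))n_k\Gamma/2$. Under the shift of indices it changes by at most $(1+o(1))n_kD^\pm_{k,i}/(4\Gamma)$. Half its square therefore changes by at most $(1+o(1))n_k^2D^\pm_{k,i}/8$, which gives (6). ∎

We now collect the terms in (4). Three series occur:

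$$\begin{aligned}M_0&=\xi+(1-q)\sum_{k\ge1}q^{k-1}k^3=\xi+\frac{1+4q+q^2}{(1-q)^3},\\ M_1&=-\sum_{k\ge1}q^{k-1}b_k=\frac{2-2q-q^2}{(1-q)(1+q)^2},\\ M_2&=\sum_{k\ge1}q^{k-1}n_k^2=\frac{1+8q-2q^2+q^4}{(1-q)^3(1+q)^2}.\end{aligned}$$

The total coefficient of $P'\gamma_i^3/(12\rho^3)$ is $M_0+\beta M_1-3\alpha(M_0-\beta M_2)$. It vanishes for

$$\boxed{\ \alpha=\frac{M_0+\beta M_1}{3\,(M_0-\beta M_2)}\ }\tag{7}$$

With this choice,

$$F_i=\frac{P}{8\rho^2}\Big[(1-q+\xi-\beta)D_i+\sum_{k\ge2}q^{k-1}\big((1-q)k^2A^0_{k,i}-\beta n_k^2B^0_{k,i}\big)\Big]+R_i .\tag{8}$$

Let $\Gamma_*=\max_i\gamma_i\ge1/N$, and let $\|\cdot\|$ be the Euclidean norm over one period. Since $\sum_i\gamma_i=1$, we have $\sum_i\Gamma_{k,i}^8\le2k\Gamma_*^7$. Together with (5), this gives

$$\|R\|\le C\big(\Gamma_*\|D\|+\Gamma_*^{7/2}\big).\tag{9}$$

### 3.3 Convergence of online learning

It remains to show that learning produces the exponent (7). We use the two conditions

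$$1-q+\xi-\beta>\sum_{k\ge2}q^{k-1}(2k-1)\big[(1-q)k^2+|\beta|n_k^2\big],\tag{G}$$

$$1-q+\xi-\beta>\sum_{k\ge2}q^{k-1}\big[(2k-1)(1-q)k^2+\sqrt2\,|\beta|n_k^2\big].\tag{L}$$

Neither involves $P$. Condition (G) implies (L), and (L) implies $M_0-\beta M_2>0$. The distance from the magnification law is measured by

$$Q=\sum_i(N\gamma_i-1)^2 .$$

**Theorem 3.** *Let $P>0$ be a $C^2$ density on the circle. Assume (L), and let $\rho\propto P^\alpha$ with $\alpha$ from (7). Run (1) with deterministic rates $\epsilon_t>0$ such that $\sum\epsilon_t=\infty$ and $\bar\epsilon^{\,2}:=\sum\epsilon_t^2<\infty$, from weights independent of the stimuli.*

*For a suitable constant $C$, let $\mathcal E$ be the event that, at all sufficiently late times,*

$$\Big|\#\{i:w_i\in I\}-N\int_I\rho\Big|\le C\ \text{ for every arc } I,\qquad \Big|\ln N-H-\int P\ln\frac P\rho\Big|\le\frac CN,$$

*and, if $\alpha=1$, also $\ln N-H\le C/N^2$.*

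1. *Assume (G) and fix the rates. If the largest initial gap tends to zero in probability as $N\to\infty$, then $\Pr(\mathcal E)\to1$. This covers initialization by independent samples from $P$ or from the uniform density.*
2. *Under (L) alone, there is $\eta_0>0$ such that, for each large $N$, $\Pr(\mathcal E)\to1$ as $\bar\epsilon\to0$, uniformly over initial weights with $Q\le\eta_0$.*

*Proof.* The Lyapunov function is $V=\sum_i\gamma_i^3$. Up to a factor, this is the quantization error of the uniform density in the coordinate $y$. Put

$$X=V-N^{-2}=\sum_i\Big(\gamma_i-\frac1N\Big)^2\Big(\gamma_i+\frac2N\Big).$$

Then $X\ge2N^{-3}Q$, and $X\le4N^{-3}Q$ if $Q\le1$. Also $\Gamma_*^3\le V\le\Gamma_*^2$.

*Step 1: two inequalities for the gaps.* By the Cauchy–Schwarz inequality,

$$\sum_i|\gamma_i^{5/2}-\gamma_{i-1}^{5/2}|\le\tfrac54\sum_i|D_i|\max(\gamma_i,\gamma_{i-1})^{1/2}\le2\|D\|.$$

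The value $1/N$ lies between the smallest and the largest $\gamma_i$. Hence, for all $i$,

$$N^{-3/2}|\gamma_i-1/N|\le|\gamma_i^{5/2}-N^{-5/2}|\le2\|D\|.$$

It follows that

$$X\le12N^3\|D\|^2,\qquad\Gamma_*^{7/2}\le(2/N)^{7/2}+3\Gamma_*\|D\|.\tag{10}$$

For the second inequality, distinguish the cases $\Gamma_*\le2/N$ and $\Gamma_*>2/N$.

*Step 2: the mean drift.* Let $\mathcal D=-3\sum_iD_i\,\rho(w_i)F_i$. For a small constant $\eta>0$, set $V_1=\eta$ in case 1 and $V_1=N^{-2}+\eta N^{-3}$ in case 2. We claim that, for large $N$,

$$\mathcal D\le-cN^{-3}X+CN^{-7}\qquad\text{whenever }V\le V_1.\tag{11}$$

Use the norm $\|f\|_\mu^2=\sum\mu_if_i^2$ with $\mu_i=(P/\rho)(w_i)$. As $P/\rho$ is positive and Lipschitz, a shift by $l$ indices has operator norm at most $1+C|l|\Gamma_*$. Hence

$$\|\omega_k\|_\mu\le(2k-1)(1+Ck\Gamma_*)\|D\|_\mu,\qquad\|\max(D_k^+,D_k^-)\|_\mu\le\sqrt2\,(1+Ck\Gamma_*)\|D\|_\mu .$$

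In case 1, $\Gamma_*\le\eta^{1/3}$. By (G) and the first bound, the sum over $k\ge2$ in (8) has norm at most $(1-q+\xi-\beta-c)\|D\|_\mu$ if $\eta$ is small.

In case 2 we reach the same conclusion from (L). First choose $K$ so large that the terms with $k>K$, estimated by the first bound, use less than half of the margin in (L). All $N\gamma_i$ are within $\sqrt\eta$ of $1$. For small $\eta$ and large $N$ we may therefore apply (6) and the second bound to the terms $B^0_k$ with $k\le K$.

In both cases (8) and (9) give $\mathcal D\le-c\|D\|^2+C\|D\|\Gamma_*^{7/2}$. The second inequality of (10) and Young's inequality turn this into $\mathcal D\le-c\|D\|^2+CN^{-7}$, after decreasing $\eta$ if necessary. The first inequality of (10) then gives (11).

In particular, there is a level $V_*=N^{-2}+C_1N^{-4}$ such that $\mathcal D\le-N^{-7}$ whenever $V_*\le V\le V_1$.

*Step 3: one learning step.* We have $V=12\int_0^1\min_i\operatorname{dist}(y,y_i)^2\,dy$. If the $y_i$ move by $\delta_i$, keeping the old cells gives an upper bound, even when weights overtake each other:

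$$V(y+\delta)\le V-3\sum_iD_i\delta_i+12\Gamma_*\sum_i\delta_i^2 .$$

Here $\delta_i=\epsilon\rho(w_i)U_i+O(\epsilon^2U_i^2)$ and $|\delta_i|\le C\epsilon|U_i|$. Since $r_k\le C(k+1)\Gamma_*$, we have $\sum|U_i|\le C\Gamma_*$. Also $|D_i|\le\Gamma_*^2$. Thus

$$V(t+1)\le V(t)+\epsilon_tG_t+C\epsilon_t^2V(t),$$

where $|G_t|\le CV(t)$ and $G_t$ has conditional mean $\mathcal D_t$. Consequently

$$\ln V(t+1)-\ln V(t)\le\epsilon_t\frac{\mathcal D_t}{V(t)}+Y_{t+1}-Y_t,\qquad Y_t=\sum_{u<t}\Big(\epsilon_u\frac{G_u-\mathcal D_u}{V(u)}+C\epsilon_u^2\Big).\tag{12}$$

The martingale part of $Y$ has increments bounded by $C\epsilon_u$. So $Y_t$ converges almost surely, and Doob's inequality gives $\mathbb E\sup|Y_t|\le C(\bar\epsilon+\bar\epsilon^{\,2})$, uniformly in $N$.

*Step 4: excursions.* Sum (12) from the last time at which $V<V_*$, or from time $0$ if there is none. Up to and including the first time at which $V>V_1$, we obtain

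$$\ln V(t)\le\ln\max(V(0),V_*)+C\bar\epsilon+2\sup_u|Y_u| .$$

Given the initial weights, with $\max(V(0),V_*)<V_1$, the probability of ever exceeding $V_1$ is therefore at most

$$\frac{C(\bar\epsilon+\bar\epsilon^{\,2})}{\ln\big(V_1/\max(V(0),V_*)\big)}.$$

In case 1 the denominator tends to infinity in probability. In case 2 take $\eta_0=\eta/8$. The denominator is then at least $c/N$, while the numerator tends to zero.

Suppose that $V_1$ is never exceeded. By (12), $\sum\epsilon_t=\infty$ and $V\ge N^{-2}$, every excursion above $V_*$ ends. The heights of late excursions tend to zero, because $\epsilon_t\to0$ and $Y_t$ converges. Hence $\limsup V(t)\le V_*$, and eventually $Q\le C/N$.

*Step 5: density and entropy.* From $Q\le C/N$ we get $\sum|\gamma_i-1/N|\le C/N$, which proves the statement on arcs. Moreover,

$$Np_i=\tfrac12\mu_iN(\gamma_{i-1}+\gamma_i)+O(1/N),$$

so $\sum(Np_i-\mu_i)^2\le C/N$. Therefore

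$$\ln N-H=\frac1N\sum_iNp_i\ln(Np_i)=\frac1N\sum_i\mu_i\ln\mu_i+O(1/N)=\int P\ln\frac P\rho+O(1/N).$$

If $\alpha=1$, then $\mu_i=1$, and $\ln x\le x-1$ gives $\ln N-H\le N^{-1}\sum(Np_i-1)^2\le C/N^2$. ∎

By (7), the exponent one is obtained for $\beta_{\rm opt}=2M_0/(M_1+3M_2)$. For $\xi=0$ this reads

$$\beta_{\rm opt}=q\,\kappa_{\rm opt}=\frac{2(1+q)^2(1+4q+q^2)}{5+18q-q^2+2q^4}.\tag{13}$$

**Corollary 4.**

1. *For $\xi=0$ and $\lambda\le1/4$, condition (G) holds at $\beta_{\rm opt}$.*
2. *For $\xi=0$, each prescribed exponent $\alpha>-2/3$ is obtained within (G) for all sufficiently small $\lambda$.*
3. *For every $\lambda$, condition (L) holds at $\beta_{\rm opt}$ if $\xi$ is large enough.*

*Proof.* For the first statement, $q<1/50$, so $0<\beta_{\rm opt}<0.45$ by (13). The left side of (G) exceeds $0.53$. The right side is at most

$$\sum_{k\ge2}50^{1-k}(2k-1)(k^2+0.45\,n_k^2)=0.483+0.0261+0.0015+\dots<0.52 .$$

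For the second, solve (7) for $\beta$. As $q\to0$, the solution tends to $(3\alpha-1)/(3\alpha+2)<1$, and (G) tends to the condition $\beta<1$.

For the third, divide (L) by $\xi$ and let $\xi\to\infty$. Since $\beta_{\rm opt}/\xi\to2/(M_1+3M_2)>0$, the limiting condition is

$$M_1+(3-2\sqrt2)M_2+2\sqrt2-2>0 .$$

For $q\le2/3$ it holds because $M_1\ge0$. For $q>2/3$ we have $M_1\ge-1/(1-q)$ and $M_2\ge(1-q)^{-3}\ge9/(1-q)$. As $9(3-2\sqrt2)>1$, it holds there too. ∎

### 3.4 Random and hexagonal codebooks

In higher dimensions a codebook can be arranged locally in many ways. We treat two opposite cases. The first is a completely disordered codebook, for which we calculate the force only.

**Proposition 5.** *Let $P$ and $\rho$ be positive periodic $C^2$ functions on $\mathbb R^d$. Let a neuron at $w$ compete with a Poisson process of intensity $N\rho$. Put $f=(1-q)^{-1-2/d}$, and read $(f-1)/q$ as $1+2/d$ for $q=0$. As $N\to\infty$,*

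$$N^{1+2/d}\,\mathbb EF\to C_d\,P\rho^{-1-2/d}\Big[(f+\xi)\Big(\nabla\ln P-\frac{d+2}d\nabla\ln\rho\Big)+\beta\,\frac{f-1}q\,\nabla\ln\rho\Big]$$

*with $C_d>0$. For $q=\xi=0$ and $\beta\ne1$, this limit vanishes identically exactly when $\rho\propto P^{\alpha_{\rm cont}}$.*

*Proof.* Let $\tau_d$ be the volume of the unit ball, and put $C_d=d^{-1}\tau_d^{-2/d}\int_0^\infty m^{2/d}e^{-m}dm$. Let $M(v,x)$ be the $\rho$-mass of the ball around $v$ of radius $|v-x|$. The rank of the neuron is Poisson with mean $NM(v,w)$. So the terms without $\beta$ contribute $I((1-q)N)+\xi I(N)$, where

$$I(n)=\int P(v)\,e^{-nM(v,w)}(v-w)\,dv .$$

For $x=v-w$ we have $M(v,w)=\tau_d|x|^d(\rho+x\cdot\nabla\rho+O(|x|^2))$. Expand, discard the odd term, and substitute $m=n\rho\tau_d|x|^d$. This gives

$$I(n)=C_dP\,(n\rho)^{-1-2/d}\Big(\nabla\ln P-\frac{d+2}d\nabla\ln\rho+o(1)\Big).$$

For the relaxing term we use the Mecke formula [12]: an expected sum over Poisson points equals the integral, against the intensity, of the expected summand with that point added. The contribution is

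$$-\beta\int P(v)\int_{|v-x|>|v-w|}(v-x)\,N\rho(x)\,e^{-qNM(v,w)-(1-q)NM(v,x)}\,dx\,dv .$$

The mean of $(v-x)\rho(x)$ over the sphere $|v-x|=r$ is $-r^2\nabla\rho(v)/d+O(r^3)$. Rescaling both radii as before gives the leading term

$$\frac{\beta P\,\nabla\ln\rho}{d\,\tau_d^{2/d}(N\rho)^{1+2/d}}\int_0^\infty m^{2/d}e^{-(1-q)m}\int_0^me^{-qu}\,du\,dm=\beta C_d\,\frac{f-1}{q}\,\frac{P\,\nabla\ln\rho}{(N\rho)^{1+2/d}} .$$

All limits are justified by dominated convergence, since $\min\rho>0$ and $q<1$. ∎

The second case is a crystal, for which we follow the averaged dynamics. Let $\Lambda$ be the hexagonal lattice of unit spacing, and let $\mathbb T=\mathbb R^2/\Lambda$. Let $P=(1+\delta p)/|\mathbb T|$, where $p$ is smooth with mean zero and mean square one.

**Theorem 6.** *Let $q=\xi=0$, $\beta<1$ and $N=n^2$. Let $\dot w_i=F_i$ start from the lattice $\Lambda/n$, and put*

$$\alpha_{\rm hex}=\frac{5+7\beta}{13(1-\beta)} .$$

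*There are $\delta_0,n_0$ such that, for $0<\delta\le\delta_0$, $n\ge n_0$ and all sufficiently late times,*

$$N|\Omega_i|/|\mathbb T|=1-\delta\,\alpha_{\rm hex}\,p(w_i)+O(\delta^2+\delta/n)$$

*in root mean square over $i$, and*

$$\sqrt{2(\ln N-H)}=\delta\,|1-\alpha_{\rm hex}|+O(\delta^2+\delta/n).$$

*All constants depend only on $\beta$ and $p$.*

*Proof.* Put $\ell=1/n$ and write $w_i=x_i+z_i$ with $x_i\in\ell\Lambda$. The six unit vectors $e$ of $\Lambda$ are $\pm e_1,\pm e_2,\pm e_3$, where $e_1+e_2+e_3=0$. Let $\zeta=\nabla z_i$ be the family of difference quotients $\zeta_e=(z_{i+e}-z_i)/\ell$. Let $\Delta_j$ be the central second difference quotient along $e_j$.

*The equation.* While $\nabla z$ is uniformly small, $\Omega_i=w_i+\ell\,\Omega(\zeta)$ for a hexagon $\Omega(\zeta)$ depending smoothly on $\zeta$. The runner-up is one of the six neighbors. Indeed, in the unperturbed unit cell the nearest neighbor is within distance $1$, and all points beyond the six neighbors are at distance at least $2/\sqrt3$. Hence $\theta_i(w_i+\ell x)=\ell^2\theta_\zeta(x)$, with $\theta_\zeta$ depending only on $\zeta$. After rescaling time, (3) becomes

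$$\dot z_i=(1-\beta)(1+\delta p(w_i))\,\ell^{-1}K(\zeta)+\delta\,g(w_i,\zeta),$$

where $K(\zeta)=\int_{\Omega(\zeta)}x\,dx$ and

$$g(w,\zeta)=(1-\beta)\int_{\Omega(\zeta)}x\,\frac{p(w+\ell x)-p(w)}\ell\,dx+\beta\int\theta_\zeta(x)\,\nabla p(w+\ell x)\,dx .$$

The function $g$ is $C^{1,1}$, uniformly in $\ell$. Its first integral is smooth. The $\zeta_e$-derivative of the second is an integral over the polygon where neighbor $e$ is the runner-up, and the bounding lines of this polygon move smoothly with $\zeta$.

Since $K$ vanishes on centrally symmetric hexagons, $\ell^{-1}K=\sum_jJ_j(\zeta)\Delta_jz$ with smooth matrices $J_j$. Let $a=1/\sqrt3$ be the edge length of $\Omega(0)$. To first order, $\zeta_e$ moves the boundary point $e/2+ue^\perp$ outward by $(e/2-ue^\perp)\cdot\zeta_e$. Integration over $|u|\le a/2$ gives

$$J_j(0)=\frac a4\Big(e_j\otimes e_j-\frac19e_j^\perp\otimes e_j^\perp\Big),\qquad\frac{|\Omega(\zeta)|}{|\Omega(0)|}=1+\frac13\sum_ee\cdot\zeta_e+O(|\zeta|^2).\tag{14}$$

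We write the equation as $\dot z=-(1-\beta)Lz+r$, with $L=-\sum_jJ_j(0)\Delta_j$.

*Positivity of $L$.* At wave vector $k$, the symbol of $L$ is $\sum\chi_jJ_j(0)$, where $\chi_j=4\ell^{-2}\sin^2(\ell k\cdot e_j/2)$. With $\chi=\sum\chi_j$, its eigenvalues are

$$\frac a{36}\Big(4\chi\pm5\big(\chi^2-3\textstyle\sum_{i<j}\chi_i\chi_j\big)^{1/2}\Big).$$

The three numbers $\sqrt{\chi_j}$ satisfy the triangle inequalities, so Heron's formula gives $\chi^2\le4\sum_{i<j}\chi_i\chi_j$. Both eigenvalues are therefore at least $a\chi/24$.

*A bound uniform in $n$.* Let $|z|_m^2=\sum_k\chi^m|\hat z(k)|^2$, the mean square of the $m$-th difference quotients. For the shortest representative $k$ of a frequency, $\chi$ is comparable to $|k|^2$. Since $\sum_{k\ne0}|k|^{-4}<\infty$, the Cauchy–Schwarz and Hausdorff–Young inequalities give the discrete embeddings $H^2\subset L^\infty$ and $H^1\subset L^4$, uniformly in $n$. In particular $H^2$ is an algebra.

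The second difference quotients of a $C^{1,1}$ function of a grid function $u$ are bounded by $C(|\nabla^2u|+|\nabla u|^2)$, evaluated at adjacent sites. Thus, while $|z|_3$ is small,

$$|r|_2\le C(\delta+|z|_3)|z|_4+C\delta,$$

and hence

$$\tfrac12\tfrac d{dt}|z|_3^2\le-c|z|_4^2+|z|_4|r|_2\le-c'|z|_3^2+C\delta^2 .$$

As $z(0)=0$, continuity gives $|z|_3\le C\delta$ and $\|\nabla z\|_\infty\le C\delta$ for all times.

*The response.* Let $\bar z$ be the mean of $z$. Then $r=\delta g(x+\bar z,0)+O(\delta^2)$ in root mean square, and $\dot{\bar z}=O(\delta)$. The regular hexagon has area $3a/2$ and $\int x\otimes x\,dx=(5a/48)\,\mathrm{Id}$. The tent $\theta_0$ is a pyramid of height $1/2$ and volume $a/4$. Therefore

$$g(\cdot,0)=\frac{a(5+7\beta)}{48}\nabla p+O(\ell).$$

Solve $-\Delta\varphi=p$ on $\mathbb T$. From (14) we get $\sum_j(k\cdot e_j)^2J_j(0)k=(13a/48)|k|^2k$, in agreement with the elastic constants in [10]. Hence $L\nabla\varphi=(13a/48)\nabla p+O(\ell)$.

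It follows that $\tilde z=z-\delta\alpha_{\rm hex}\nabla\varphi(x+\bar z)$ satisfies $\dot{\tilde z}=-(1-\beta)L\tilde z+O(\delta^2+\delta\ell)$ in root mean square. The energy estimate for $|\tilde z|_1$ gives $\limsup|\tilde z|_1\le C(\delta^2+\delta\ell)$. The area formula in (14) now proves the first claim.

Multiplying by the density gives $Np_i-1=\delta(1-\alpha_{\rm hex})p(w_i)+O(\delta^2+\delta\ell)$ in root mean square. Also $Np_i-1=O(\delta)$ uniformly. Hence $\ln N-H=(1+O(\delta))\frac1{2N}\sum(Np_i-1)^2$, which proves the second claim. ∎

### 3.5 Discussion of the results and comparison with the continuum theory

For $q=\xi=0$, all three exponents have the form

$$\alpha=\alpha_0\Big(1+G\,\frac\beta{1-\beta}\Big).$$

| Codebook | $\alpha_0$ | $G$ | $\beta$ for $\alpha=1$ |
|---|---|---|---|
| Poisson, force balance | $d/(d+2)$ | $1$ | $2/(d+2)$ |
| Circle, online learning | $1/3$ | $3$ | $2/5$ |
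| Hexagonal, first order in $\delta$ | $5/13$ | $12/5$ | $2/5$ |

For the two lattices, $G$ is the volume under the tent $\theta_i$ divided by the second moment of the cell per coordinate. The relaxing term thus acts more strongly on these regular codebooks than on a random one. The value $5/13$ does not contradict [3], since a deformed lattice need not be a global minimizer of the error.

On the circle, the narrow limit of (7) is $\alpha=(1+2\beta)/(3(1-\beta))$. The setting $\beta=2/3$ suggested by (2) therefore produces $\alpha=7/3$ instead of $1$. In this limit (G) reads $\beta<1$, with no lower border. The upper border is sharp for uniform data, in the sense that for $\beta>1$ the force (3) is that of ordinary quantization with time reversed.

The diagonal term enters (7) whenever $\beta\ne0$. For $\lambda=1/4$ and the value (13), raising $\xi$ from $0$ to $1$ lowers $\alpha$ from $1$ to about $0.60$, and both settings satisfy (G). The term is also useful: by Corollary 4, a large $\xi$, with $\kappa$ adjusted accordingly, makes the exponent one locally attainable at every range.

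## 4 Numerical values

The table evaluates (13) for $d=1$ and $\xi=0$. No simulation is involved.

| $\lambda$ | $\kappa_{\rm opt}$ from (13) | $\kappa_{\rm opt}$ from (2) | Covered by Theorem 3 |
|---|---|---|---|
| $\to0$ | $\sim\frac25e^{1/\lambda}$ | $\frac23e^{1/\lambda}$ | yes |
| $1/4$ | $22.8$ | $36.4$ | yes |
| $1/2$ | $4.00$ | $4.93$ | no |
| $2/3$ | $2.90$ | $2.99$ | no |
| $3/2$ | $2.10$ | $1.30$ | no |

In the last three rows, (13) expresses the force balance of Section 3.2 without a convergence statement.

The one-dimensional simulation in [1] is reported to have its entropy maximum near $\kappa=\frac23e^{3/2}\approx2.99$. The discussion there takes the ratio of successive neighborhood weights to be $e^{-3/2}$. This corresponds to our fourth row, where the two formulas happen to nearly agree. The definition of the neighborhood function in [1] corresponds to the fifth row instead. That simulation also uses a density vanishing at the ends of an interval, so the comparison is only indicative.

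## 5 Conclusions

For positive $C^2$ densities on the circle, the winner relaxing neural gas at fixed neighborhood range has the magnification (7). With high probability, online learning reaches this law from random initialization under (G), and from nearby codebooks with small steps under (L). In particular, for $\lambda\le1/4$ the single value (13), chosen without knowledge of $P$, brings the entropy within $O(N^{-2})$ of its maximum. In the narrow limit, no density estimate is needed because the relaxing term itself measures a smoothed density gradient.

The conditions (G) and (L) are sufficient, and we do not claim that they are necessary. Data with boundaries, and the long-time behavior for strongly nonuniform densities in dimension two or more, remain open.
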